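# The Price of Covariance Tracking: Sharp Limits for Sensor Scheduling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the covariance tracking approach to finite-horizon sensor scheduling for linear Gaussian systems, a convex relaxation supplies a reference covariance trajectory, and a schedule is chosen to stay close to it. We determine how well this approach can perform when the tracking step is solved exactly over the whole horizon. The schedule closest to the reference in trace norm costs at most $5/4$ times the optimum, however loose the relaxation is. A one-sided discrepancy gives $9/8$, while the worst case for the Frobenius norm is exactly $\sqrt n$ for $n\ge4$ states. Examples with three states show that no norm applied at each time guarantees less than $5/4$, and no stagewise discrepancy guarantees less than $9/8$. The upper bounds follow from one inequality between the reference and the covariances of any schedule. Conversely, up to auxiliary states and an arbitrarily small error, every finite family of trajectories satisfying this inequality occurs. Finally, when the relaxation has a small relative gap $\gamma$, tracking can lose order $\sqrt\gamma$ even on well-conditioned systems. For such systems we give a polynomial-time rounding of the relaxed optimum that loses only $O(\gamma)$, uniformly in the dimension and the horizon.

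## 1 Introduction

### 1.1 Motivation and Prior Work

A Kalman filter that may read one sensor at each time must be told which sensor to read. The problem of choosing the sequence that minimizes the total mean square error goes back to Meier et al. (1967). It can be solved exactly by pruned tree search (Vitus et al. 2012) or mixed-integer programming (Dutta et al. 2023), but neither method has a polynomial running time guarantee. Closely related problems admit no efficient constant-factor approximation unless P = NP (Ye et al. 2020, Bansal & Xu 2026).

Convex relaxation is therefore widely used (Joshi & Boyd 2009, Huber 2010). For independent targets in continuous time, fast switching approaches the relaxed value (Le Ny et al. 2011). In discrete time the relaxed solution must be rounded. The available guarantees for greedy selection (Chamon et al. 2021) and random selection (Calle & Bopardikar 2021) depend on the system parameters. Choe & Han (2026) bracket the expected cost of a given Poisson schedule between two deterministic surrogates.

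The closest work is that of Maity et al. (2021), who proposed to round by *covariance tracking*. They solve a relaxed sensor design problem and keep its covariance trajectory as a reference. At each time they then choose the sensor that brings the covariance closest to the reference in Frobenius norm. We call this rule the *myopic tracker*. Their sub-optimality bound involves a factor $\sqrt n$, a geometric sum over the horizon, and the distance from the reference to the unknown optimal trajectory. Jiao et al. (2022) give an analogous method and bound for actuators.

The myopic tracker has two natural improvements. One can plan over the whole horizon, and one can replace the Frobenius norm by a better measure of closeness. We ask how much these improvements can achieve. To our knowledge, the literature contains neither a tracking guarantee with a system-independent constant nor a lower bound valid for every measure of closeness.

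### 1.2 Contribution of This Work

Let $J^*$ be the optimal scheduling cost, let $J^o$ be the relaxed cost, and let $\gamma=1-J^o/J^*$. For tracking solved exactly over the whole horizon, we obtain the following ratios to $J^*$.

| Discrepancy at each time | Guarantee at gap $\gamma$ | Exact worst case |
|---|---|---|
| Frobenius norm | $1+\sqrt{n\gamma}-\gamma$ | $\sqrt n$, for $n\ge4$ |
| Trace norm | $1+\sqrt\gamma-\gamma$ | $5/4$, best among norms |
| Positive part of the trace difference | $1+(\sqrt\gamma-\gamma)/2$ | $9/8$, best among all discrepancies |

First, we bound the distance from any schedule to the reference in terms of costs alone (Theorem 1). We show that the underlying inequality is the only restriction on the trajectories, up to auxiliary states and small errors (Theorem 2).

Second, we derive the guarantees in the table (Theorem 3). Exact tracking is itself a combinatorial problem, so these results measure what the tracking formulation loses. They do not give efficient algorithms.

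Third, we prove matching lower bounds. The constants $5/4$ and $9/8$ cannot be improved even if the discrepancy is chosen after seeing the instance (Theorem 4). The last two curves in the table are sharp throughout $0<\gamma<1$, already for stable time-invariant systems over long horizons (Theorem 5).

Finally, we give an efficient rounding that uses the gradient of the relaxed cost. If the smoothing covariances have condition bound $\kappa$, its ratio is at most $1+(\kappa-1)\gamma$ (Theorem 6). Tracking can lose order $\sqrt\gamma$ with $\kappa$ fixed (Proposition 2).

Section 2 states the problems. Section 3 proves the upper and lower bounds and presents the rounding algorithm. Section 4 compares that algorithm with tracking on an explicit example, and Section 5 concludes.

## 2 Problem Formulation

Consider the system and sensors
$$X_{t+1}=A_tX_t+W_t,\qquad Y^i_t=C^i_tX_t+V^i_t,\qquad i\in\mathsf N\triangleq\{1,\dots,N\},$$
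with $X_t\in\mathbb R^n$ and $t=0,\dots,T$. The vectors $X_0,W_t,V^i_t$ are independent and Gaussian, with zero means and positive definite covariances $\Sigma_0,\mathcal W,\mathcal V^i$. A sensor enters the filter only through its information matrix
$$R^i_t\triangleq (C^i_t)^\top(\mathcal V^i)^{-1}C^i_t.$$
Any positive semidefinite $R^i_t$ arises from $C^i_t=(R^i_t)^{1/2}$ and $\mathcal V^i=I$, so our examples specify these matrices directly.

A *design* $\theta$ assigns a probability vector $(\theta^i_t)_{i\in\mathsf N}$ to each time. With $R_t(\theta)\triangleq\sum_i\theta^i_tR^i_t$, its covariances are defined by
$$P_t=Q_t^{-1},\qquad Q_t=P_{t|t-1}^{-1}+R_t(\theta),\qquad P_{t+1|t}=A_tP_tA_t^\top+\mathcal W,\qquad P_{0|-1}=\Sigma_0. \tag{1}$$
Its cost is $J(\theta)\triangleq\sum_{t=0}^T\operatorname{tr}P_t(\theta)$. A *schedule* $\sigma:\{0,\dots,T\}\to\mathsf N$ is identified with the design that puts weight one on $\sigma(t)$.

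**Problem 1 (Sensor scheduling).** Minimize $J(\sigma)$ over schedules. We write $\sigma^*$ for a minimizer and $J^*$ for the minimum.

**Problem 2 (Relaxed sensor design).** Minimize $J(\theta)$ over designs. We write $\theta^o$ for a minimizer and $J^o$ for the minimum.

Problem 2 is the relaxation that Maity et al. (2021) solve as a semidefinite program. A superscript $o$ marks quantities evaluated at $\theta^o$, and $\{P^o_t\}$ is the *reference*. The *relative gap* is $\gamma\triangleq1-J^o/J^*\in[0,1)$.

A *discrepancy* is any function $d(P,S)\ge0$ of two positive definite matrices with $d(S,S)=0$. It is *definite* if $d(P,S)>0$ whenever $P\ne S$. Norms of $P-S$, the Riemannian distance and the Gaussian Kullback–Leibler divergence are all definite. We write $\|\cdot\|_1$, $\|\cdot\|_F$ and $\|\cdot\|$ for the trace, Frobenius and operator norms, and we set
$$d_+(P,S)\triangleq\max\{\operatorname{tr}(P-S),0\}.$$

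**Problem 3 (Exact covariance tracking).** Given a discrepancy $d$, minimize
$$D(\sigma)\triangleq\sum_{t=0}^Td\big(P_t(\sigma),P^o_t\big)$$
over schedules.

By a guarantee for $d$ we mean a bound on $J(\sigma)/J^*$ that holds for every solution of Problem 3.

## 3 Limits of Covariance Tracking

### 3.1 Distance from a Schedule to the Reference

We start with the standard concavity property of the information recursion.

**Lemma 1.** For each $t$, the map $\theta\mapsto Q_t(\theta)$ is concave in the positive semidefinite order.

*Proof:* For $Q\succ0$, completing the square gives
$$x^\top(AQ^{-1}A^\top+\mathcal W)^{-1}x=\min_y\big\{y^\top Qy+(x-Ay)^\top\mathcal W^{-1}(x-Ay)\big\}.$$
The right side is a minimum of nondecreasing affine functions of $Q$. Hence $Q\mapsto(AQ^{-1}A^\top+\mathcal W)^{-1}$ is nondecreasing and concave. Since $R_t(\theta)$ is linear, the claim follows from (1) by induction. ∎

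**Theorem 1.** Let $\theta$ be any design, in particular any schedule, and let $\Delta_t=P_t(\theta)-P^o_t$. Then
$$\sum_{t=0}^T\operatorname{tr}\big(P^o_tP_t(\theta)^{-1}P^o_t\big)\le\sum_{t=0}^T\operatorname{tr}P^o_t, \tag{2}$$
and consequently
$$\sum_{t=0}^T\|\Delta_t\|_1\le\sqrt{J(\theta)\,\big(J(\theta)-J^o\big)}. \tag{3}$$

*Proof:* Write $P_t=P_t(\theta)$ and $Q_t=Q_t(\theta)$. For $s\in[0,1]$ define
$$\varphi(s)=\sum_t\operatorname{tr}\big[((1-s)Q^o_t+sQ_t)^{-1}\big].$$
Lemma 1 gives $\varphi(s)\ge J((1-s)\theta^o+s\theta)\ge J^o=\varphi(0)$. Therefore
$$0\le\varphi'(0)=J^o-\sum_t\operatorname{tr}(P^o_tQ_tP^o_t),$$
which is (2).

Next, $\Delta_tQ_t\Delta_t=P_t-2P^o_t+P^o_tQ_tP^o_t$. Taking traces and using (2), we obtain
$$\sum_t\|P_t^{-1/2}\Delta_t\|_F^2\le J(\theta)-J^o.$$
Hölder's inequality gives $\|\Delta_t\|_1\le\|P_t^{1/2}\|_F\|P_t^{-1/2}\Delta_t\|_F$. Since $\sum_t\|P_t^{1/2}\|_F^2=J(\theta)$, the Cauchy–Schwarz inequality over $t$ yields (3). ∎

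For $T=0$, inequality (2) is the optimality condition for A-optimal experimental design (Kiefer 1974). The passage to (3) parallels the combination of the Pythagorean and Pinsker inequalities for information projections (Csiszár 1975).

**Remark 1.** By (3), all solutions of Problem 2 give the same reference. Taking $\theta=\sigma^*$ gives
$$\sum_t\|P_t(\sigma^*)-P^o_t\|_1\le\sqrt\gamma\,J^*. \tag{4}$$
This controls the distance to the optimal trajectory that appears in the bound of Maity et al. (2021).

### 3.2 A Converse

Inequality (2) holds only as a sum over time. A schedule may fall below the reference at some times if it lies above it at others. The next theorem shows that every such behavior allowed by (2) occurs. We write $S\oplus0$ for a matrix padded with zero rows and columns.

**Theorem 2.** Let $\{S^k_t\}_{t=0}^T$, for $k=0,\dots,K$, be sequences of positive definite $m\times m$ matrices such that
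$$\sum_t\operatorname{tr}\big(S^0_t(S^k_t)^{-1}S^0_t\big)\le\sum_t\operatorname{tr}S^0_t,\qquad k=1,\dots,K. \tag{5}$$
For every $\epsilon>0$ there is an instance with $n=(T+1)m+2$ and $N=K+2$ in which:

1. $\|P^o_t-S^0_t\oplus0\|_1\le\epsilon$ for all $t$;
2. if $\sigma(0)=k\le K$, then $\|P_t(\sigma)-S^k_t\oplus0\|_1\le\epsilon$ for all $t$;
3. if $\sigma(0)>K$, then $\operatorname{tr}P_0(\sigma)\ge1/\epsilon$.

*Proof:* Let $\eta\in(0,1)$ be small. Constants in $O(\cdot)$ depend only on the given sequences. Write the state as $(x^0,\dots,x^T,z)$, with $x^j\in\mathbb R^m$ and $z\in\mathbb R^2$. Let $A_t=A$ be the scaled shift
$$A(x^0,\dots,x^T,z)=(x^1/\eta,\dots,x^T/\eta,0,0),$$
and let $\mathcal W=\eta^{2T+1}I$. The matrix $\Sigma_0$ is block diagonal, with block $\eta^{2j-1}I$ on $x^j$ and block $\eta^{-1}I$ on $z$.

Set $R^i_t=0$ for $t\ge1$. At time $0$ the information matrices are block diagonal, as follows.

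| Sensor | Block on $x^j$ | Block on $z$ |
|---|---|---|
| $k\le K$ | $\eta^{-2j}(S^k_j)^{-1}$ | $\eta^{-1}I$ |
| $K+1$ | $\eta^{-2j}(S^0_j)^{-1}$ | $\eta^{-1}\operatorname{diag}(1,0)$ |
| $K+2$ | $\eta^{-2j}(S^0_j)^{-1}$ | $\eta^{-1}\operatorname{diag}(0,1)$ |

For a design $\theta$, put $\lambda_k=\theta^k_0$ for $1\le k\le K$, and $\lambda_0=\theta_0^{K+1}+\theta_0^{K+2}$. The block of $P_0(\theta)$ on $x^j$ is $\eta^{2j}B_j$, where
$$B_j=\Big(\eta I+\sum_{k=0}^K\lambda_k(S^k_j)^{-1}\Big)^{-1}\preceq\eta^{-1}I.$$
The process noise contributes $O(\eta)$ to each covariance, so $P_t=A^tP_0(A^t)^\top+O(\eta)$. Hence
$$P_t(\theta)=B_t\oplus0+O(\eta),$$
except possibly in the $z$ block at time $0$.

That block is $O(\eta)$ when $\sigma(0)\le K$, and it has an entry $1/\eta$ when $\sigma(0)>K$. This proves claims 2 and 3 for small $\eta$.

Now let $\theta'$ give weight $1/2$ to each of the last two sensors. Its $z$ block is also $O(\eta)$, so $P_t(\theta')=S^0_t\oplus0+O(\eta)$. For any design, expanding $\operatorname{tr}\big((B_t-S^0_t)B_t^{-1}(B_t-S^0_t)\big)\ge0$ and using (5) gives
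$$J(\theta)\ge\sum_t\operatorname{tr}B_t\ge\sum_t\big[2\operatorname{tr}S^0_t-\operatorname{tr}(S^0_tB_t^{-1}S^0_t)\big]\ge\sum_t\operatorname{tr}S^0_t-O(\eta).$$
Thus $J(\theta')-J^o=O(\eta)$. By (3), $P^o_t=P_t(\theta')+O(\sqrt\eta)$, which proves claim 1. ∎

### 3.3 Optimality Guarantees

Define
$$\rho_+(\gamma)\triangleq1+\tfrac12(\sqrt\gamma-\gamma),\qquad\rho_1(\gamma)\triangleq1+\sqrt\gamma-\gamma.$$
Both functions are largest at $\gamma=1/4$, where they equal $9/8$ and $5/4$.

**Theorem 3.** For every instance, every solution $\sigma$ of Problem 3 satisfies
$$\frac{J(\sigma)}{J^*}\le\begin{cases}\rho_+(\gamma)\le9/8,&d=d_+,\\[2pt] \rho_1(\gamma)\le5/4,&d(P,S)=\|P-S\|_1,\\[2pt] 1+\sqrt{n\gamma}-\gamma,&d(P,S)=\|P-S\|_F.\end{cases}$$
The last expression is at most $\sqrt n$ when $n\ge4$.

*Proof:* Recall that $J^o=(1-\gamma)J^*$, and write $\Delta^*_t=P_t(\sigma^*)-P^o_t$. In the first two cases $\operatorname{tr}(P-S)\le d(P,S)$, so
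$$J(\sigma)-J^o\le D(\sigma)\le D(\sigma^*).$$
For the trace norm, (4) gives $D(\sigma^*)\le\sqrt\gamma J^*$. For $d_+$ it gives
$$D(\sigma^*)=\tfrac12\sum_t\big(|\operatorname{tr}\Delta^*_t|+\operatorname{tr}\Delta^*_t\big)\le\tfrac12(\sqrt\gamma+\gamma)J^*.$$
For the Frobenius norm, the inequalities $\operatorname{tr}M\le\sqrt n\|M\|_F$ and $\|M\|_F\le\|M\|_1$ give
$$J(\sigma)-J^o\le\sqrt n\,D(\sigma)\le\sqrt n\,D(\sigma^*)\le\sqrt{n\gamma}\,J^*.$$
Finally, $1+\sqrt n\,r-r^2$ is increasing on $r\in[0,1]$ when $n\ge4$. ∎

These guarantees require planning over the whole horizon. Theorem 2 shows that a fixed lookahead does not suffice for any norm.

**Corollary 1.** Fix $L\ge0$, a norm on the symmetric matrices of order $L+4$, and $\epsilon>0$. There is an instance with $\gamma\le\epsilon$ on which every rule that chooses $\sigma(0)$ by minimizing the tracking error in this norm over times $0,\dots,L$ has cost at least $J^*/\epsilon$.

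*Proof:* Apply Theorem 2 with $m=1$, $T=L+1$, and
$$S^0=(1,\dots,1),\qquad S^1=(1+\epsilon,1,\dots,1),\qquad S^2=(1,\dots,1,M),$$
where $M$ is large. As the accuracy improves, $J^o\to T+1$ and $J^*\to T+1+\epsilon$, so eventually $\gamma\le\epsilon$. Only sensor 2 has a tracking error over times $0,\dots,L$ that tends to zero. It is therefore chosen, and its cost tends to $T+M$. ∎

### 3.4 Matching Lower Bounds

Call a schedule *settled* for $d$ if changing only its last sensor cannot reduce $d(P_T(\sigma),P^o_T)$. Every solution of Problem 3 is settled. So is the output of a myopic or receding-horizon tracker that uses $d$. The next theorem applies to all of these methods, and its instances do not depend on $d$.

**Theorem 4.** For every $\epsilon>0$ there are two instances with $n=3$, $N=2$ and $T=1$ with the following properties.

(a) In the first, for every definite discrepancy, every settled schedule costs at least $(9/8-\epsilon)J^*$. For an arbitrary discrepancy, some solution of Problem 3 costs at least this much.

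(b) In the second, for every norm, every settled schedule costs at least $(5/4-\epsilon)J^*$.

*Proof:* Let $e_j$ denote the standard basis vectors. For small $\eta>0$, take
$$A_0=\eta^{-1}e_1e_2^\top,\qquad\mathcal W=\eta I,\qquad\Sigma_0=\operatorname{diag}(\eta^{-1},\eta,\eta^{-1}).$$
The sensors are
$$R^1_0=\operatorname{diag}\Big(\frac12,\frac1{2\eta^2},\frac1\eta\Big),\qquad R^2_0=R^1_1=\operatorname{diag}(1,0,0),\qquad R^2_1=\operatorname{diag}(c,0,0),$$
where $c\in(0,1)$ is chosen below.

Suppose a design gives weight $s$ to sensor 1 at time $0$ and has $R_1(\theta)=\operatorname{diag}(u,0,0)$, so that $u\in[c,1]$. By (1),
$$P_0=\operatorname{diag}\Big(\frac1{\eta+1-s/2},\ \frac{\eta^2}{\eta+s/2},\ \frac{\eta}{\eta^2+s}\Big),\qquad P_1=\operatorname{diag}\Big(\frac1{b(s)+u},\eta,\eta\Big),$$
where $b(s)=\big((\eta+s/2)^{-1}+\eta\big)^{-1}=s/2+O(\eta)$.

The optimal design has $u=1$, so the reference does not depend on $c$. For $u=1$ the cost is
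$$\frac{2}{1-s^2/4}+\frac{\eta}{\eta^2+s}+O(\eta),$$
uniformly in $s$. At $s=\sqrt\eta$ this equals $2+O(\sqrt\eta)$. Hence the optimal $s$ tends to $0$ with $\eta$, and $P^o_1=\operatorname{diag}(p^o,\eta,\eta)$ with $p^o\to1$.

Schedules with $\sigma(0)=2$ cost at least $1/\eta$. Thus $\sigma^*=(1,1)$ for small $\eta$. Its last covariance is $\operatorname{diag}(p^*,\eta,\eta)$ with $p^*\to2/3$, and $J^*\to8/3$.

Put $\tau=0$ for (a) and $\tau=1-\eta$ for (b). Define $c$ by
$$\frac1{b(1)+c}=p^o+\tau(p^o-p^*).$$
Then $c\to1/2$ in (a) and $c\to1/4$ in (b), so $c\in(0,1)$ for small $\eta$. The schedule $\sigma'=(1,2)$ agrees with $\sigma^*$ at time $0$ and satisfies the exact identity
$$P_1(\sigma')-P^o_1=-\tau\big(P_1(\sigma^*)-P^o_1\big).$$
Since $P_1(\sigma^*)\ne P^o_1$, the schedule $\sigma^*$ is not settled for any definite discrepancy in (a), or for any norm in (b). In (a) we also have $D(\sigma')\le D(\sigma^*)$ for every discrepancy, so some solution of Problem 3 differs from $\sigma^*$.

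For small $\eta$, the cheapest schedule other than $\sigma^*$ is $\sigma'$. Its cost tends to $3$ in (a) and to $10/3$ in (b). Dividing by $8/3$ completes the proof. ∎

In this example the reference has traces close to $(1,1)$, and the optimal schedule has traces close to $(2,2/3)$. Tracking gives no credit for falling below the reference, so it gives up the gain at time $1$.

The example has a short horizon and a sensor that is dominated by another. The next theorem removes both features and covers every value of the gap. Call a real function $\psi$ on symmetric matrices a *gauge* if it is nonnegative, convex and positively homogeneous, and $\psi(M)>0$ for every nonzero $M\succeq0$. All norms are gauges, and so is the function $\max\{\operatorname{tr}M,0\}$ that defines $d_+$.

**Theorem 5.** Let $d(P,S)=\psi(P-S)$ for a gauge $\psi$ on matrices of order $10$. Let $\gamma_0\in(0,1)$ and $\epsilon>0$. There is a time-invariant system with $n=10$, $N=4$, $A^2=0$ and $R^i\not\preceq R^j$ for $i\ne j$ such that, for all large $T$, we have $|\gamma-\gamma_0|\le\epsilon$ and every solution of Problem 3 satisfies
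$$J(\sigma)\ge\big(\rho_+(\gamma_0)-\epsilon\big)J^*.$$
If $\psi$ is a norm, the statement holds with $\rho_1$ in place of $\rho_+$.

*Proof:* We build a system with two useful cycles of sensors. The first has the lower cost, and the second tracks the reference more closely.

*Parameters.* Let $r=\sqrt{\gamma_0}$ and $0<\delta<r/(1+r)$. Set
$$s_1=\frac1{1-r},\qquad s_2=\frac1{1+r},\qquad s_3=s_1-\delta.$$
Take $s_4=1$ for the first claim and $s_4=2-s_2$ for the claim about norms. Let $\pi$ exchange $1$ with $2$ and $3$ with $4$. Since $s_3,s_4\ge1$,
$$\frac1{2s_i}+\frac1{2s_{\pi(i)}}\le1\quad\text{for all }i,\text{ with equality for }i=1,2. \tag{6}$$
Write $Z=e_1e_1^\top$ and $\psi_i=\psi((s_i-1)Z)$. Let $\bar s,\bar\psi$ be the averages of $s_i,\psi_i$ over $i=1,2$, and let $\bar s',\bar\psi'$ be their averages over $i=3,4$. Then $\bar s'>\bar s$. Also $\psi_3<\psi_1$ and $\psi_4\le\psi_2$, so $\bar\psi'<\bar\psi$.

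*The system.* Let $\eta$ be small and $T\ge1/\eta$. Constants in $O(\cdot)$ depend only on $\psi$, $r$ and $\delta$. Take
$$A=\eta^{-1}\begin{bmatrix}0&I_5\\0&0\end{bmatrix},\qquad\Sigma_0=\mathcal W=\eta I,\qquad R^i=\begin{bmatrix}\operatorname{diag}(u^i)&0\\0&\eta^{-2}\operatorname{diag}(v^i)\end{bmatrix}.$$
The vectors $u^i,v^i$ are indexed by $0,\dots,4$, with entries
$$u^i_0=\frac1{2s_i},\qquad v^i_0=\frac1{2s_{\pi(i)}},\qquad u^i_j=\frac{\mathbf 1[i=\pi(j)]}{\eta},\qquad v^i_j=\frac{\mathbf 1[i\ne j]}{\eta}\qquad(j\ge1).$$
Only sensor $i$ reads coordinate $\pi(i)$ of the first block, so no sensor is dominated.

All covariances are diagonal. The matrix $P_0$ and the second block of every $P_t$ are at most $\eta I$. For $t\ge1$, entry $j$ of the first block of $P_t(\theta)$ is
$$\Big[\big((\eta+v)^{-1}+\eta\big)^{-1}+u\Big]^{-1},\qquad\text{where } u=\sum_i\theta^i_tu^i_j,\quad v=\sum_i\theta^i_{t-1}v^i_j. \tag{7}$$

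*The reference.* For $j=0$, expression (7) equals $1/q_t+O(\eta)$ with $q_t=u+v$. By (6), $\sum_{t=1}^Tq_t\le T+1$. Using $1/q\ge2-q$, we obtain $J(\theta)\ge T(1-O(\eta))$ for every design.

The constant design $\theta'=(\frac12,\frac12,0,0)$ has $q_t=1$, and it has $v\ge1/(2\eta)$ for each $j\ge1$. Thus $P_t(\theta')=Z+O(\eta)$ for $t\ge1$. Applying (3) to $\theta'$ gives
$$J^o=T(1+O(\eta)),\qquad\sum_{t=1}^T\|P^o_t-Z\|_1=O(\sqrt\eta\,T). \tag{8}$$

*The schedules.* Call a time $t\ge1$ a *break* of $\sigma$ if $\sigma(t)\ne\pi(\sigma(t-1))$. If $t\ge1$ is not a break, (7) gives $P_t(\sigma)=s_{\sigma(t)}Z+O(\eta)$. At a break, coordinate $j=\sigma(t-1)$ has $u=v=0$, so $\operatorname{tr}P_t(\sigma)\ge1/\eta$.

A gauge is subadditive and Lipschitz. By compactness, $\psi(M)\ge c\operatorname{tr}M$ for all $M\succeq0$ and some $c>0$. Therefore $\psi(P_t(\sigma)-Z)\ge c/\eta-\psi(Z)$ at a break. By (8),
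$$D(\sigma)=\sum_{t=1}^T\psi\big(P_t(\sigma)-Z\big)+O(\sqrt\eta\,T).$$

Suppose $\sigma$ has $k$ breaks. Let $T_i$ count the other times $t\ge1$ with $\sigma(t)=i$, and put $f=(T_1+T_2)/T$. Between breaks the schedule alternates, so $|T_1-T_2|$ and $|T_3-T_4|$ are at most $k+1$. Counting each time at its cycle average, and each break as a time in the second cycle, therefore creates an error $O(k+1)$. For small $\eta$, the true contribution of the breaks, of order at least $k/\eta$, absorbs the $O(k)$ part. Hence
$$J(\sigma)\ge T\big[f\bar s+(1-f)\bar s'-O(\eta)\big],\qquad D(\sigma)\ge T\big[f\bar\psi+(1-f)\bar\psi'-O(\sqrt\eta)\big].$$
Both bounds are attained, up to the stated errors, by alternating $1,2$ (where $f=1$) and by alternating $3,4$ (where $f=0$).

It follows that $J^*=T(\bar s+O(\eta))$. Since $\bar s=1/(1-r^2)$, we get $\gamma=\gamma_0+O(\eta)$. A minimizer of $D$ has $f=O(\sqrt\eta)$, and so its ratio is at least $\bar s'/\bar s-O(\sqrt\eta)$. As $\delta\to0$,
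$$\frac{\bar s'}{\bar s}\to\frac{1+r+(1-r^2)s_4}{2}.$$
This equals $\rho_+(\gamma_0)$ for $s_4=1$ and $\rho_1(\gamma_0)$ for $s_4=2-s_2$. Choosing $\delta$ and then $\eta$ small completes the proof. ∎

The dimension factor for the Frobenius norm is already necessary at $T=0$, where the myopic tracker solves Problem 3 exactly.

**Proposition 1.** For $n\ge4$, the supremum of $J(\sigma)/J^*$ over instances with $n$ states and solutions of Problem 3 in Frobenius norm equals $\sqrt n$.

*Proof:* Theorem 3 gives the upper bound. For the lower bound, fix $\delta\in(0,1)$ and take $T=0$ and $\Sigma_0=I$. Let $R^i=\eta^{-1}(I-e_ie_i^\top)$ for $i=1,2$, and let $R^3=(\sqrt n/(1-\delta)-1)I$.

An equal mixture of sensors 1 and 2 costs $O(\eta)$, so $P^o_0\to0$ as $\eta\to0$. For each of sensors 1 and 2, both the cost and the tracking error tend to $1$. Sensor 3 gives $P_0=(1-\delta)I/\sqrt n$, and its tracking error tends to $1-\delta$. It is therefore chosen, at cost $(1-\delta)\sqrt n$. Let $\delta\to0$. ∎

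### 3.5 Rounding with Prices

For small $\gamma$, the losses above are of order $\sqrt\gamma$, which is much larger than the gap. We now reduce the loss to order $\gamma$ for well-conditioned systems by adding a linear term that prices information. Gradient and multiplier corrections are used in a similar way to relate tracking costs to economic costs in predictive control (Diehl et al. 2011, Zanon et al. 2016).

Let $\Lambda_t$ be the inverse covariance of the stacked vector $(X_0,\dots,X_t)$. Its covariance given the measurements up to time $t$ is the *smoothing covariance*
$$\Pi_t(\theta)=\big(\Lambda_t+\operatorname{diag}(R_0(\theta),\dots,R_t(\theta))\big)^{-1}.$$
The last diagonal block of $\Pi_t(\theta)$ is $P_t(\theta)$. Suppose that, for some $0<\mu\le\nu$,
$$\mu I\preceq\Pi_t(\sigma)\preceq\nu I\quad\text{for all }t\text{ and all schedules }\sigma, \tag{9}$$
and put $\kappa\triangleq\nu/\mu$.

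**Remark 2.** Suppose that $\|A_t\|\le a<1$, that $R^i_t\preceq\bar rI$, and that the eigenvalues of $\Sigma_0$ and $\mathcal W$ lie in $[w_1,w_2]$. The linear map $(X_0,\dots,X_t)\mapsto(X_0,W_0,\dots,W_{t-1})$ has singular values in $[1-a,1+a]$. Hence (9) holds with
$$\nu=\frac{w_2}{(1-a)^2},\qquad\frac1\mu=\frac{(1+a)^2}{w_1}+\bar r.$$
In this case $\kappa$ does not depend on $n$, $N$ or $T$.

> **Algorithm 1 (Rounding with prices)**
>
> **Input:** a solution $\theta^o$ of Problem 2 and the bound $\nu$.
>
> 1. Set $L_T=I$. For $t=T-1,\dots,0$, compute
> $$F_t=P^o_{t+1}(P^o_{t+1|t})^{-1}A_t,\qquad L_t=I+F_t^\top L_{t+1}F_t.$$
> 2. For each $t$, set $\Gamma_t=P^o_tL_tP^o_t$ and choose
> $$\hat\sigma(t)\in\arg\min_{i\in\mathsf N}\ \operatorname{tr}\Big(\Gamma_t\big[\nu(R^i_t-R^o_t)^2-(R^i_t-R^o_t)\big]\Big).$$
>
> **Output:** $\hat\sigma$.

Given $\theta^o$, the algorithm uses $O((T+1)Nn^3)$ arithmetic operations. For a schedule $\sigma$, write $E_t=R_t(\sigma)-R^o_t$ and define
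$$\ell(\sigma)\triangleq-\sum_t\operatorname{tr}(\Gamma_tE_t),\qquad q(\sigma)\triangleq\sum_t\operatorname{tr}(\Gamma_tE_t^2)\ge0.$$
Both sums separate over time, so $\hat\sigma$ minimizes $\ell+\nu q$ over all schedules.

**Lemma 2.** Under (9), every schedule satisfies $\ell(\sigma)\ge0$ and
$$\ell(\sigma)+\mu q(\sigma)\le J(\sigma)-J^o\le\ell(\sigma)+\nu q(\sigma).$$

*Proof:* Consider the Kalman filter whose sensor at time $t$ has information $R^o_t$, and let $\tilde X_t$ be its estimation error. Then $\tilde X_{t+1}-F_t\tilde X_t$ is a linear function of $W_t$ and the measurement noise at time $t+1$. It is therefore independent of $X_0,\dots,X_t$. By the orthogonality principle, the $(t,s)$ block of $\Pi^o_t$ is
$$G_{t,s}=\mathbb E[\tilde X_tX_s^\top]=F_{t-1}\cdots F_sP^o_s,\qquad s\le t.$$
Unrolling the recursion for $L_s$ shows that $\Gamma_s=\sum_{t\ge s}G_{t,s}^\top G_{t,s}$.

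Let $E=\operatorname{diag}(E_0,\dots,E_t)$. Two applications of the resolvent identity give
$$\Pi_t(\sigma)=\Pi^o_t-\Pi^o_tE\,\Pi^o_t+\Pi^o_tE\,\Pi_t(\sigma)E\,\Pi^o_t.$$
Taking the trace of the last diagonal block, we obtain
$$\operatorname{tr}P_t(\sigma)-\operatorname{tr}P^o_t=-\sum_{s\le t}\operatorname{tr}(G_{t,s}E_sG_{t,s}^\top)+\operatorname{tr}\big(M_t^\top\Pi_t(\sigma)M_t\big),$$
where $M_t$ stacks the blocks $E_sG_{t,s}^\top$ for $s\le t$. The first terms sum over $t$ to $\ell(\sigma)$, and $\sum_t\|M_t\|_F^2=q(\sigma)$. The two-sided bound now follows from (9).

The same expansion holds along the segment from $\theta^o$ to $\sigma$. It shows that $\ell(\sigma)$ is the derivative of $J$ at $\theta^o$ along this segment, which is nonnegative by optimality. ∎

**Theorem 6.** Under (9), Algorithm 1 satisfies
$$J(\hat\sigma)-J^o\le\kappa\,(J^*-J^o),\qquad\text{that is,}\qquad J(\hat\sigma)\le\big(1+(\kappa-1)\gamma\big)J^*.$$
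Moreover, the computed number $\alpha=\ell(\hat\sigma)+\nu q(\hat\sigma)$ satisfies $\alpha/\kappa\le J^*-J^o\le\alpha$.

*Proof:* By Lemma 2, the minimizing property of $\hat\sigma$, and $\ell(\sigma^*)\ge0$,
$$J^*-J^o\le J(\hat\sigma)-J^o\le\alpha\le\ell(\sigma^*)+\nu q(\sigma^*)\le\kappa\big(\ell(\sigma^*)+\mu q(\sigma^*)\big)\le\kappa(J^*-J^o).\qquad∎$$

Proposition 2 of Maity et al. (2021) bounds the difference between the scheduling and relaxed values by an unspecified finite constant. Under (9), Theorem 6 computes $J^*-J^o$ to within a factor $\kappa$.

## 4 Numerical Evaluation

The instances of Section 3.4 become ill-conditioned as $\eta\to0$. We now compare tracking with Algorithm 1 on a family with fixed $\kappa$, for which all costs can be evaluated in closed form.

Let $n=N=2$ and $T=1$, with $A_0=\frac12e_1e_2^\top$, $\mathcal W=\frac14I$ and $\Sigma_0=2I$. Define $R(y)=\operatorname{diag}(\frac12-10y,\frac12+9y)$. For $0<h<1/20$, take
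$$R^1_0=R(h),\qquad R^2_0=R(-\tfrac1{20}),\qquad R^1_1=\operatorname{diag}(1,0),\qquad R^2_1=\operatorname{diag}\Big(\frac{2-9h}{2+9h},0\Big).$$
Remark 2 gives $\nu=8$, $\mu=1/10$ and $\kappa=80$ for every such $h$.

**Proposition 2.** In this family $\gamma\to0$ as $h\to0$. For all small $h$, Algorithm 1 returns the optimal schedule, whereas for every definite discrepancy, every settled schedule costs at least $(1+\sqrt\gamma/25)J^*$.

*Proof:* Every design has $R_0(\theta)=R(y)$ for some $y\in[-1/20,h]$, and sensor 1 is optimal at time $1$. With that sensor,
$$P_0=\operatorname{diag}\Big(\frac1{1-10y},\frac1{1+9y}\Big),\qquad P_1=\operatorname{diag}\Big(\frac13-\frac{2y}{2+15y},\frac14\Big).$$
The cost is
$$\frac{31}{12}+y^2\Big(\frac{100}{1-10y}+\frac{81}{1+9y}+\frac{15}{2+15y}\Big).$$
Thus the reference has $y=0$, with $J^o=31/12$ and $P^o_1=\operatorname{diag}(1/3,1/4)$.

Schedules with $\sigma(0)=2$ cost more than $J^o+1/2$. For small $h$ we therefore have $\sigma^*=(1,1)$ and $J^*-J^o=\frac{377}2h^2+O(h^3)$.

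Substitution in (1) shows that the schedule $(1,2)$ has $P_1=P^o_1$ exactly. Since $P_1(\sigma^*)\ne P^o_1$, the schedule $\sigma^*$ is not settled for any definite discrepancy. For small $h$, every other schedule costs at least $J^*+2h/(2+15h)$. As $h\to0$,
$$\frac{2h/(2+15h)}{\sqrt\gamma\,J^*}\to\Big(\frac{377}2\cdot\frac{31}{12}\Big)^{-1/2}>\frac1{25}.$$

For Algorithm 1, we have $\Gamma_0=\operatorname{diag}(1,10/9)$. The linear term at time $0$ vanishes, so the score is a positive multiple of $y^2$ and sensor 1 is chosen. At time $1$, sensor 1 has score zero and sensor 2 has a positive score. Hence $\hat\sigma=(1,1)$. ∎

For example, at $h=10^{-6}$ the optimal schedule exceeds the relaxed value by about $1.9\times10^{-10}$. Every settled schedule exceeds it by at least about $10^{-6}$, which is more than five thousand times as much.

## 5 Conclusion

We determined how far covariance tracking can be improved by better planning and a better stagewise discrepancy. With exact planning over the whole horizon, the best worst-case ratio is $5/4$ among norms and $9/8$ among all discrepancies. The Frobenius norm has ratio $\sqrt n$ for $n\ge4$. For well-conditioned systems, adding a price term gives an efficient rounding whose loss is linear in the relaxation gap, whereas tracking can lose its square root. We have not determined the best dependence on $\kappa$ for such a rounding.
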